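# Bootstrapping in Nonparametric Regression: A Short Proof of the Härdle–Bowman Theorem

Claude

*Autonomous unpublished manuscript*

Härdle and Bowman (1988) proved that a recentered residual bootstrap approximates the distribution of a kernel regression estimator at an interior point, in the Mallows metric. Their setting has an equally spaced design, a twice continuously differentiable curve, and independent, identically distributed errors of finite variance. It uses a symmetric Lipschitz kernel of bounded support, bandwidths of order $n^{-1/5}$, and a consistent estimate of the second derivative. This article gives a short proof under the same assumptions. The variance part follows from one explicit coupling, and nothing about the Mallows metric is used beyond its definition. In the bias part, the whole effect of smoothing twice is the error of one Riemann sum, which is bounded for every realization of the data. The resulting inequality is uniform over bandwidths of order $n^{-1/5}$. When the error variance is positive, it also shows that the bootstrap choice of a local bandwidth is asymptotically optimal in that range.

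KEY WORDS: Coupling; Kernel smoothing; Mallows metric; Residual bootstrap.

## 1. INTRODUCTION

A bootstrap for a kernel smoother has two things to reproduce, because at the usual bandwidths the bias is of the same order as the standard deviation. Härdle and Bowman (1988) obtained the random part by resampling residuals, and they supplied the bias through an estimate of curvature. Their main result, Theorem 1, says that this combination is consistent.

Their proof treats the random part with the calculus of Mallows distances developed by Bickel and Freedman (1981). It treats the bias by expanding a twice-smoothed curve term by term. This article shows that both steps can be replaced by direct calculations. Apart from elementary calculus, the only tools needed are the strong law of large numbers and Fatou's lemma.

The model is that of the original article.

*Condition 1.* The observations are $Y_i=m(x_i)+\varepsilon_i$, taken at $x_i=(i-\frac12)/n$ for $i=1,\ldots,n$. The function $m$ has two continuous derivatives on $[0,1]$. The errors are independent draws from a distribution $F$ with mean 0 and variance $\sigma^2<\infty$.

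Write $K_h(u)=h^{-1}K(u/h)$. The estimator of Priestley and Chao (1972) is

$$\hat m(x;h)=\sum_{i=1}^n\alpha_i(x;h)Y_i,\qquad \alpha_i(x;h)=n^{-1}K_h(x-x_i).$$

*Condition 2.* $K$ is an even, Lipschitz probability density that vanishes outside some interval $[-c,c]$, and $\int u^2K(u)\,du=1$.

Fix $0<\eta<\frac12$ and $0<a<b$, and put $I=[\eta,1-\eta]$ and $B_n=[an^{-1/5},bn^{-1/5}]$. Throughout, $n$ is sufficiently large, and $C$ denotes constants that do not depend on $n$, $x$, the bandwidths, or the data. Uniformly in $x\in I$ and $h\in B_n$,

$$E\hat m(x;h)=m(x)+\tfrac12h^2m''(x)+o(h^2),\qquad nh\sum_i\alpha_i(x;h)^2\le C. \tag{1}$$

These familiar relations are derived as part of the proof.

Section 2 describes the bootstrap and states the theorem. Section 3 applies it to the choice of a local bandwidth, and Section 4 compares the argument with earlier ones. The proof is in the Appendix.

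## 2. THE BOOTSTRAP FOR THE KERNEL ESTIMATOR

A pilot bandwidth $g$ gives residuals $\hat\varepsilon_j=Y_j-\hat m(x_j;g)$. Only those indexed by $S=\{j:\eta n+1\le j\le(1-\eta)n-1\}$ are kept. Thus $x_j\in I$ for $j\in S$, and $N=\#S\to\infty$. The centered residuals are

$$\tilde\varepsilon_j=\hat\varepsilon_j-N^{-1}\sum_{k\in S}\hat\varepsilon_k,\qquad j\in S.$$

Draw $\varepsilon_1^*,\ldots,\varepsilon_n^*$ from these with replacement, and set

$$m^*(x;h,g)=\sum_i\alpha_i(x;h)\{\hat m(x_i;g)+\varepsilon_i^*\}.$$

Härdle and Bowman center $m^*$ at the estimator whose kernel is the convolution $K_h*K_g$. By linearity, this estimator is the pilot curve convolved with $K_h$:

$$\hat m_c(x;h,g)=n^{-1}\sum_i(K_h*K_g)(x-x_i)Y_i=\int K_h(x-s)\,\hat m(s;g)\,ds. \tag{2}$$

The last ingredient of their construction is a consistent estimator $\hat m''(x)$ of $m''(x)$. The two quantities to be compared are

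$$T=\sqrt{nh}\,\{\hat m(x;h)-m(x)\}$$

and

$$T^*=\sqrt{nh}\,\{m^*(x;h,g)-\hat m_c(x;h,g)+\tfrac12h^2\hat m''(x)\}.$$

*Condition 3.* The bandwidths $h$ and $g$ are nonrandom and of exact order $n^{-1/5}$. That is, for a suitable choice of $a$ and $b$, both lie in $B_n$.

The Mallows distance between two distributions is the infimum of $\{E(X-X')^2\}^{1/2}$ over all pairs $(X,X')$ with those marginals. We write $d_2(T,T^*)$ for the distance between the distribution of $T$ and the conditional distribution of $T^*$ given the data. The symbols $E^*$ and $\mathrm{var}^*$ are also conditional on the data.

*Theorem 1* (Härdle and Bowman). Assume Conditions 1–3. If $x\in I$ and $\hat m''(x)\to_p m''(x)$, then

$$d_2(T,T^*)\to_p0.$$

The proof gives more. Under Conditions 1–3 there are random variables $Z_n\to_p0$, depending on neither $x$ nor $h$, such that

$$d_2(T,T^*)\le C\,|\hat m''(x)-m''(x)|+Z_n\qquad\text{for all }x\in I,\ h\in B_n. \tag{3}$$

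[The original centering formula has the integer part of $(1-2\eta)n$ as its divisor. This differs from $N$ by a bounded amount. Using it shifts all the $\varepsilon_i^*$ by a common $O_p(n^{-1})$ term, and hence shifts $T^*$ by $O_p(n^{-3/5})$, which can be absorbed in $Z_n$.]

The example of a consistent estimator suggested by Härdle and Bowman is

$$\hat m''(x)=n^{-1}l^{-3}\sum_iK_{(2)}\{(x-x_i)/l\}Y_i,\qquad l\to0,\quad nl^5\to\infty, \tag{4}$$

where the moments of $K_{(2)}$ of orders 0, 1, and 2 are 0, 0, and 2. For Lipschitz $K_{(2)}$ of bounded support, its consistency is quickly checked. The Riemann sum bound at the start of the Appendix and Taylor's theorem give

$$E\hat m''(x)=l^{-2}\int K_{(2)}(u)\,m(x-lu)\,du+O(n^{-1}l^{-3})=m''(x)+o(1).$$

There are $O(nl)$ nonzero terms in (4), so the variance is $O(n^{-1}l^{-5})$. The mean squared error therefore tends to 0 uniformly on $I$.

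The residuals may also be corrected for bias before they are centered.

*Corollary 1.* Theorem 1 and (3) remain true when $\hat\varepsilon_j$ is replaced by $\hat\varepsilon_j+\frac12g^2\hat m''(x_j)$, provided that $g^4N^{-1}\sum_{j\in S}\hat m''(x_j)^2\to_p0$.

Indeed, the only property of the residuals used in the Appendix is that $N^{-1}\sum_{j\in S}(\hat\varepsilon_j-\varepsilon_j)^2\to_p0$, and such a correction preserves it. The proviso holds for the estimator just checked, since $E\hat m''(x_j)^2\le C$. A correction by the single value $\frac12g^2\hat m''(x)$, as printed in the original article, needs no proviso because centering removes it.

## 3. LOCAL ADAPTIVE SMOOTHING

The mean squared error at $x$ and its bootstrap estimate are

$$\mathrm{MSE}(x;h)=\frac{ET^2}{nh},\qquad \widehat{\mathrm{MSE}}(x;h)=\frac{E^*T^{*2}}{nh}.$$

Let $\hat h$ be the smallest minimizer of the estimate over a nonempty closed set $H_n\subset B_n$, with $g$ and $\hat m''(x)$ held fixed. Härdle and Bowman stated the next result with a restriction on the cardinality of $H_n$. Because (3) is uniform in $h$, no such restriction is needed here.

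*Theorem 2.* Under the assumptions of Theorem 1, and if $\sigma^2>0$,

$$\frac{\mathrm{MSE}(x;\hat h)}{\inf_{h\in H_n}\mathrm{MSE}(x;h)}\to_p1.$$

*Proof.* At most $2cnh+1$ of the weights $\alpha_i=\alpha_i(x;h)$ are nonzero, and their sum tends to 1 uniformly by (A.1). The Cauchy–Schwarz inequality shows that

$$ET^2\ge\sigma^2nh\sum_i\alpha_i^2\ge\frac{\sigma^2nh}{2cnh+1}\Big(\sum_i\alpha_i\Big)^2,$$

which is bounded away from 0 on $B_n$. Minkowski's inequality gives

$$|(E^*T^{*2})^{1/2}-(ET^2)^{1/2}|\le d_2(T,T^*).$$

Hence, by (3),

$$\delta_n=\sup_{h\in B_n}\left|\frac{\widehat{\mathrm{MSE}}(x;h)}{\mathrm{MSE}(x;h)}-1\right|\to_p0.$$

When $\delta_n<1$, the ratio in the theorem lies between 1 and $(1+\delta_n)/(1-\delta_n)$. ∎

## 4. DISCUSSION

The larger saving is in the bias part. Härdle and Bowman separate the pilot estimate into signal and noise. They bound the variance of the noise contribution by comparing a sum with a convolution integral. They then arrange the rest as seven terms, which require several second-order expansions and an argument of Parzen (1962).

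The comparison of sum and integral is thus their idea. The observation made here is that, through (2), it can be applied to the entire pilot curve. The crudest bound is then of order $n^{-3/5}$, whereas only $o(n^{-2/5})$ is required. No separation of signal from noise is needed in this step, and the twice-smoothed curve is never expanded.

For the variance part, the original proof follows the pattern of Freedman (1981). It moves among four distributions, using lemmas 8.4, 8.8, and 8.9 of Bickel and Freedman (1981), a modified form of lemma 8.8, and the triangle inequality for $d_2$. The most economical later version of this pattern that I know is that of Lopes (2014, theorems 1 and 2), for ridge regression. It too rests on lemmas 8.8 and 8.9, the triangle inequality, and a separate allowance for centering, and it does not involve a recentering such as (2). Here the resampled index is itself coupled to a fresh error. The intermediate distances disappear, and centering costs nothing because a variance is unaffected by constants.

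The ingredients of the argument are classical:

- Coupling sums term by term goes back at least to Bickel and Freedman (1981), and pairing each residual with its own error to Freedman (1981).
- For the sample mean, the fact that centering can only help appears in Samworth and Johnson (2004, sec. 4), who follow Shao and Tu (1995).
- The quantile coupling and the limit (A.4) are well known; see Bobkov and Ledoux (2019). The proof of (A.4) uses the standard Fatou argument for Riesz's theorem on convergence in mean.
- The Riemann sum bound is a simple case of Koksma's inequality (Kuipers and Niederreiter 1974, chap. 2).

The contribution of this article is to arrange them into a complete proof that needs none of the lemmas on the Mallows metric.

## APPENDIX: PROOF OF THEOREM 1

**Sums and integrals.** Let $\varphi$ be Lipschitz on $[0,1]$. On the cell of length $1/n$ centered at $x_i$, it differs from $\varphi(x_i)$ by at most the integral of $|\varphi'|$ over that cell. Hence

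$$\Big|n^{-1}\sum_i\varphi(x_i)-\int_0^1\varphi\Big|\le n^{-1}\int_0^1|\varphi'|.$$

Take $\varphi(s)=K_h(x-s)f(s)$, with $f$ Lipschitz, $x\in I$, and $h\in B_n$. For large $n$ we have $ch<\eta$, so $K_h(x-\cdot)$ is supported in $[0,1]$. Since $\int K_h=1$ and $\int|K_h'|\le C/h$, we obtain

$$\Big|\sum_i\alpha_if(x_i)-\int K_h(x-s)f(s)\,ds\Big|\le\frac Cn\Big(\frac{\|f\|_\infty}{h}+\|f'\|_\infty\Big), \tag{A.1}$$

where $\alpha_i=\alpha_i(x;h)$.

For $f=m$, the right side is $O(n^{-4/5})=o(h^2)$. The integral is $m(x)+\frac12h^2m''(x)+o(h^2)$, by Taylor's theorem, Condition 2, and the uniform continuity of $m''$. For $f=1$ we get $\sum\alpha_i\to1$, and $0\le\alpha_i\le C/(nh)$ then gives $nh\sum\alpha_i^2\le C$. This proves (1), uniformly in $x$ and $h$.

**The coupling.** For $0<u<1$, let $Q(u)=\inf\{t:F(t)\ge u\}$. Let $J(u)$ be the index of the $\lceil Nu\rceil$th smallest of the *true* errors $\{\varepsilon_j:j\in S\}$, with ties broken by index. Thus $Q_N(u)=\varepsilon_{J(u)}$ is their sample quantile function. Take $U_1,\ldots,U_n$ uniform on $(0,1)$, independent of each other and of the data, and put

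$$\varepsilon_i'=Q(U_i),\qquad\varepsilon_i^*=\tilde\varepsilon_{J(U_i)}.$$

Given the data, the $J(U_i)$ are independent and uniform on $S$, so the $\varepsilon_i^*$ form a bootstrap sample. The $\varepsilon_i'$ form a sample from $F$ that is independent of the data. Using them in place of the $\varepsilon_i$ turns $T$ into a variable $T'$ whose conditional distribution is the distribution of $T$. Subtracting,

$$T'-T^*=\sqrt{nh}\,\Big\{\sum_i\alpha_i(\varepsilon_i'-\varepsilon_i^*)+R_1-R_2\Big\},$$

where

$$R_1=E\hat m(x;h)-m(x)-\tfrac12h^2\hat m''(x),\qquad R_2=\sum_i\alpha_i\hat m(x_i;g)-\hat m_c(x;h,g).$$

Given the data, $R_1$ and $R_2$ are constants. The differences $\varepsilon_i'-\varepsilon_i^*$ are conditionally independent, with mean 0 and a common variance $V_n$ that involves neither $x$ nor $h$. By the definition of $d_2$ and by (1),

$$d_2(T,T^*)^2\le E^*(T'-T^*)^2\le CV_n+nh(R_1-R_2)^2. \tag{A.2}$$

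**The variance part.** The centering constant does not affect a variance, so

$$V_n=\mathrm{var}^*\{Q(U_1)-\hat\varepsilon_{J(U_1)}\}\le2\int_0^1(Q-Q_N)^2+\frac2N\sum_{j\in S}(\varepsilon_j-\hat\varepsilon_j)^2. \tag{A.3}$$

Since $\varepsilon_j-\hat\varepsilon_j=\hat m(x_j;g)-m(x_j)$, the last term has expectation $O(n^{-4/5})$, by (1) at bandwidth $g$. To conclude that $V_n\to_p0$, it remains to show that

$$E\int_0^1(Q-Q_N)^2\to0. \tag{A.4}$$

This expectation depends only on $F$ and $N$, so we may compute $Q_N$ from the first $N$ terms of one infinite sample. If $Q$ is continuous at $u$ and $\delta>0$, then

$$F(Q(u)-\delta)<u<F(Q(u)+\delta).$$

By the strong law, the empirical distribution function eventually satisfies the same two inequalities, and then $|Q_N(u)-Q(u)|\le\delta$. Hence $Q_N(u)\to Q(u)$ almost surely, for all but countably many $u$. Also $E\int Q_N^2=\int Q^2=\sigma^2$, so

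$$E\int_0^1(Q-Q_N)^2=4\sigma^2-E\int_0^1(Q+Q_N)^2.$$

By Fatou's lemma, the last expectation has lower limit at least $\int(2Q)^2=4\sigma^2$. This proves (A.4).

**The bias part.** By (1),

$$R_1=\tfrac12h^2\{m''(x)-\hat m''(x)\}+o(h^2).$$

By (2), $|R_2|$ is exactly the left side of (A.1) for $f=\hat m(\cdot\,;g)$. Put $M_n=n^{-1}\sum|Y_i|$, so that $EM_n\le\|m\|_\infty+\sigma$. Since $K$ is bounded and Lipschitz, $\|f\|_\infty\le CM_n/g$ and $\|f'\|_\infty\le CM_n/g^2$. Therefore

$$|R_2|\le\frac{CM_n}{n}\Big(\frac1{hg}+\frac1{g^2}\Big)\le CM_nn^{-3/5}.$$

Finally, $\sqrt{nh}\le Cn^{2/5}$ and $h^2\le Cn^{-2/5}$, so (A.2) yields

$$d_2(T,T^*)\le C\,|\hat m''(x)-m''(x)|+CV_n^{1/2}+CM_nn^{-1/5}+o(1).$$

The $o(1)$ term is nonrandom and uniform in $x\in I$ and $h\in B_n$. This is (3), and Theorem 1 follows. ∎
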